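# Necessary and Sufficient Conditions for Information Divergence Estimation based on Data-Dependent Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the histogram estimate of the information divergence on a data-dependent partition is strongly consistent. The main result is a consistency theorem that needs no smoothing, allows the partition to depend on both samples, and covers infinite divergence. For schemes with complexity at most $c_n$ and at least $k_n=o(n)$ reference points per cell, it yields the condition $\liminf \log(n/c_n)/\log(n/k_n)>0$, which cannot be weakened. In particular, one point per cell is enough in the theorem of Silva and Narayanan, which asks for more than $\sqrt n$. An exact criterion is also obtained conditionally on the reference sample. Statistically equivalent blocks and median trees are shown to be consistent if and only if $k_n\to\infty$ and $k_n/n\to0$. For general hyperplane trees, the exact requirement is that $k_n$ grow at least like a power of $n$.

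*Key words:* Information divergence estimation, data-dependent partitions, strong consistency, relative deviation inequalities, statistically equivalent blocks, tree-structured partitions.

## 1. Introduction

Let $P$ and $Q$ be probability measures on a measurable space $(\mathcal X,\mathcal S)$. Their information divergence, or Kullback-Leibler divergence, is

$$D(P\|Q)=\sup_\pi D_\pi(P\|Q),\qquad D_\pi(P\|Q)=\sum_{A\in\pi}P(A)\log\frac{P(A)}{Q(A)},\tag{1}$$

where $\pi$ ranges over the finite measurable partitions of $\mathcal X$. When it is finite, $r=dP/dQ$ exists, $\log r$ is $P$-integrable, and $D(P\|Q)=\int\log r\,dP$ (see Gray (1990)). We wish to estimate it from independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, and we call the $Y_i$ the *reference points*. A natural method builds a partition from the data and inserts the empirical measures in (1). It is *strongly consistent* if the result converges to $D(P\|Q)$ almost surely (a.s.).

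For the related problem of density estimation in $L_1$, Lugosi and Nobel (1996) showed that it suffices for the cells to shrink and for the complexity of the scheme to be $o(n)$. Here complexity means the number of cells plus the logarithm of the growth function. The divergence is more delicate, since a set of small probability can carry a large error.

Data-dependent partitions were applied to the divergence by Wang et al. (2005) and by Silva and Narayanan (2007). The closest earlier result is Theorem 4 of Silva and Narayanan (2010), in which the two samples grow together. It assumes a finite divergence and an approximating partition built from the reference points alone. For some $\tau\in(0,1)$ and $p>0$, it also requires complexity $o(n^\tau)$, at least order $n^{(1+\tau)/2+p}$ points per cell, and smoothing as in Barron et al. (1992) with a weight of order at least $n^{-p}$. Its applications need $n^\alpha$ points per cell with $\alpha>2/3$, and the same restriction appears in later work on mutual information (Gonzalez et al., 2021). Silva and Narayanan conjectured that divergence estimation demands more of a partition than $L_1$ density estimation does.

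Other estimates have been analyzed under additional assumptions on the distributions. These include nearest-neighbor estimates (Wang et al., 2009; Bulinski and Dimitrov, 2019), variational estimates (Nguyen et al., 2010), rank statistics (Stein and de Frutos, 2026) and local polynomials (Holzmann and Meister, 2026). To our knowledge, necessary and sufficient conditions for divergence estimates on data-dependent partitions have not been given.

This work provides such conditions. Sections 2 and 3 introduce a local notion of complexity and the estimate, and Section 4 treats the approximation error. The main result is Theorem 2 in Section 5. It leads to the exact trade-off between complexity and cell mass (Theorem 3), which contains the theorem of Silva and Narayanan with one point per cell and no smoothing. Theorem 4 then characterizes consistency for a given reference sample, with no complexity assumption.

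The second part of the paper is devoted to applications. Section 6 treats arbitrary axis-parallel trees. Section 7 replaces the range $k_n\approx n^\alpha$, $2/3<\alpha<1$, for statistically equivalent partitions by the exact range $k_n\to\infty$, $k_n/n\to0$. Section 8 finds the exact range for hyperplane trees. The conjecture above thus fails for statistically equivalent partitions and holds for general schemes. The longer proofs are in the appendix.

## 2. Preliminaries

Logarithms are natural, $0\log(0/v)=0$, and $u\log(u/0)=\infty$ for $u>0$. For a partition $\pi$, let $|\pi|$ be its number of cells and $\sigma(\pi)$ the family of unions of its cells. For probability measures $\mu,\nu$ we write

$$\|\mu-\nu\|_\pi=\sum_{A\in\pi}|\mu(A)-\nu(A)|=2\max_{B\in\sigma(\pi)}|\mu(B)-\nu(B)|.$$

### 2.1. Global and Local Complexity

The *trace* of a set $B$ on a finite set $F$ is $B\cap F$. The shatter coefficient $S_n(\mathcal C)$ of a class $\mathcal C$ is the largest number of traces of its members on a set of at most $n$ points. It satisfies $S_{2n}(\mathcal C)\le S_n(\mathcal C)^2$.

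For a collection $\mathcal A$ of partitions, Lugosi and Nobel (1996) use the cell count $\mathcal M(\mathcal A)=\sup_{\pi\in\mathcal A}|\pi|$ and the growth function $\Delta_n^*(\mathcal A)$, the largest number of partitions that $\mathcal A$ induces on $n$ points. We use a finer quantity. Let $\mathcal U_j(\mathcal A)$ be the class of unions of at most $j$ cells of a single member of $\mathcal A$, and define the *local complexity*

$$\Gamma_n(\mathcal A,j)=\log S_n(\mathcal U_j(\mathcal A)).$$

Each trace is a union of blocks of an induced partition, so for every $j$,

$$\Gamma_n(\mathcal A,j)\le\mathcal M(\mathcal A)+\log\Delta_n^*(\mathcal A).\tag{2}$$

### 2.2. Partition Schemes

A *partition scheme* consists of non-random collections $\mathcal A_n$ of finite measurable partitions, together with a choice of $\pi_n\in\mathcal A_n$ based on $X_1,\dots,X_n,Y_1,\dots,Y_n$. It is *reference-driven* if $\pi_n$ depends only on the $Y_i$. As is customary in Vapnik-Chervonenkis theory, we assume that these choices and the suprema over the classes involved are measurable.

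### 2.3. Relative Deviation Inequalities

Let $\mu_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence with law $\mu$. The following inequalities go back to Vapnik and Chervonenkis (see Vapnik (1998)) and to Anthony and Shawe-Taylor (1993). Both are proved in full by Cortes et al. (2019).

**LEMMA 1.** *For a class $\mathcal C\subset\mathcal S$ and $\epsilon>0$, each of the events*

$$\{\exists B\in\mathcal C:\mu(B)-\mu_n(B)>\epsilon\sqrt{\mu(B)}\},\qquad\{\exists B\in\mathcal C:\mu_n(B)-\mu(B)>\epsilon\sqrt{\mu_n(B)}\}$$

*has probability at most $4S_{2n}(\mathcal C)e^{-n\epsilon^2/4}$.*

**LEMMA 2.** *Let $\eta_n(j)=(8\Gamma_n(\mathcal A_n,j)+12\log n)/n$. Almost surely, for all large $n$, all $1\le j\le n$ and all $B\in\mathcal U_j(\mathcal A_n)$,*

$$\mu(B)\le2\mu_n(B)+\eta_n(j),\qquad\mu_n(B)\le2\mu(B)+\eta_n(j),\qquad|\mu_n(B)-\mu(B)|\le\sqrt{\eta_n(j)}.\tag{3}$$

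*Proof:* Apply Lemma 1 to $\mathcal U_j(\mathcal A_n)$ with $\epsilon^2=\eta_n(j)$. Each of the $2n$ exceptional events has probability at most $4n^{-3}$, so the Borel-Cantelli lemma applies. For $u,v\in[0,1]$, the inequality $u-v\le\sqrt{\eta u}$ implies both $u\le2v+\eta$ and $u-v\le\sqrt\eta$. □

### 2.4. Two Elementary Bounds

The log-sum inequality gives, for $B\in\sigma(\pi)$,

$$D_\pi(\mu\|\nu)\ge\mu(B)\log\frac1{\nu(B)}-\log2.\tag{4}$$

If $Q(E_i)>0$, $p_i\ge0$ and $\sum_ip_i\le1$, convexity shows that

$$P=\Big(1-\sum_ip_i\Big)Q+\sum_ip_i\,Q(\cdot\,|E_i)\quad\text{satisfies}\quad D(P\|Q)\le\sum_ip_i\log\frac1{Q(E_i)}.\tag{5}$$

## 3. The Data-Driven Estimator

Let $P_n$ and $Q_n$ be the empirical measures of the two samples. We study the estimate of Silva and Narayanan (2010),

$$\hat D_n=D_{\pi_n}(P_n^*\|Q_n),\qquad P_n^*=(1-a_n)P_n+a_nQ_n.\tag{6}$$

Throughout, $(a_n)$ is an arbitrary sequence in $[0,1]$ with $a_n\to0$. The plain plug-in estimate, $a_n=0$, is included.

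For the analysis we truncate the variational form of the divergence (see Nguyen et al. (2010)). For $L\ge0$ and $u,v\ge0$, put

$$F_L(u,v)=\sup_{s\le L}\{u(1+s)-ve^s\}=\begin{cases}u\log(u/v),&u\le e^Lv,\\u(1+L)-e^Lv,&u>e^Lv,\end{cases}\tag{7}$$

and let $D^L_\pi(\mu\|\nu)=\sum_{A\in\pi}F_L(\mu(A),\nu(A))$. The function $F_L$ is continuous, positively homogeneous and subadditive, and it increases to $u\log(u/v)$ as $L\to\infty$. Hence $D_\pi^L$ increases under refinement of $\pi$, and $D_\pi^L\uparrow D_\pi$. The remainder satisfies

$$0\le R_\pi^L(\mu,\nu)\equiv D_\pi(\mu\|\nu)-D^L_\pi(\mu\|\nu)\le\sum_{A\in\pi}\mu(A)\Big(\log\frac{\mu(A)}{\nu(A)}-L\Big)^+.\tag{8}$$

When $D(P\|Q)<\infty$, the estimation error is therefore bounded by

$$|\hat D_n-D_{\pi_n}(P\|Q)|\le|D^L_{\pi_n}(P_n^*\|Q_n)-D^L_{\pi_n}(P\|Q)|+R^L_{\pi_n}(P_n^*,Q_n)+R^L_{\pi_n}(P,Q).\tag{9}$$

The first term on the right is controlled by total variation alone.

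**LEMMA 3.** *If $\|P_n^*-P\|_{\pi_n}\to0$ and $\|Q_n-Q\|_{\pi_n}\to0$, then $D^L_{\pi_n}(P_n^*\|Q_n)-D^L_{\pi_n}(P\|Q)\to0$ for every $L$, whether or not $D(P\|Q)$ is finite.*

*Proof:* Let $|\cdot|$ be the $\ell_1$ norm on $[0,\infty)^2$. For each $\delta>0$ there is $C_\delta$ such that

$$|F_L(z)-F_L(z')|\le\delta(|z|+|z'|)+C_\delta|z-z'|.$$

For $|z|+|z'|=1$ this holds because $F_L$ is bounded and uniformly continuous on $\{|z|\le1\}$. The general case follows by homogeneity. Summing over the cells bounds the difference by $4\delta+o(1)$. □

## 4. Approximation Error Analysis

We use a version of the asymptotic sufficiency of Csiszár (1973) that is also suited to infinite divergence.

**Definition 1.** A scheme is *$(P,Q)$-sufficient* if

$$\sup_L\ \liminf_{n\to\infty}D^L_{\pi_n}(P\|Q)=D(P\|Q)\quad\text{a.s.}\tag{10}$$

**THEOREM 1.** *Each of the following conditions implies that the scheme is $(P,Q)$-sufficient.*

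*i) For every finite measurable partition $\{A_1,\dots,A_m\}$ and $\delta>0$, there are a.s. partitions $\{A_{n,1},\dots,A_{n,m}\}\subset\sigma(\pi_n)$ such that $\limsup_n\max_i|\mu(A_i)-\mu(A_{n,i})|<\delta$ for $\mu=P$ and for $\mu=Q$.*

*ii) $P\ll Q$, and $\min_{B\in\sigma(\pi_n)}Q(S\triangle B)\to0$ a.s. for every $S\in\mathcal S$.*

*iii) $\mathcal X$ is a metric space with its Borel sigma field, and the shrinking cell condition holds:*

$$\sum_{A\in\pi_n:\ \mathrm{diam}(A)>\epsilon}Q(A)\to0\quad\text{a.s., for every }\epsilon>0.\tag{11}$$

*(Proof in Appendix A.)*

Condition i) is the approximation hypothesis of Silva and Narayanan (2010). Condition iii) places no restriction on $P$.

## 5. The Main Result

### 5.1. A General Consistency Theorem

**THEOREM 2.** *Let $P$ and $Q$ be probability measures on $(\mathcal X,\mathcal S)$. Suppose that a partition scheme satisfies the following conditions, for some positive integers $k_n$ and constants $C,\beta>0$:*

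**a)** *a.s., $\min_{A\in\pi_n}Q_n(A)\ge k_n/n$ for all large $n$;*

**b)** *$\Gamma_n(\mathcal A_n,|\pi_n|)/n\to0$ a.s.;*

**c)** *$\Gamma_n(\mathcal A_n,j)/n\le C(jk_n/n)^\beta$ for all large $n$ and all $1\le j\le n/k_n$.*

*If the scheme is $(P,Q)$-sufficient, then*

$$\lim_{n\to\infty}\hat D_n=D(P\|Q)\in[0,\infty]\quad\text{a.s.}$$

*If $D(P\|Q)<\infty$, then* **a)**–**c)** *alone imply $\hat D_n-D_{\pi_n}(P\|Q)\to0$ a.s., and $(P,Q)$-sufficiency is also necessary for strong consistency.*

Condition **b)** controls the first term in (9). Conditions **a)** and **c)** bound the complexity of a union of cells by a power of its empirical mass, and this controls the remainders. Silva and Narayanan show that $Q(A)/Q_n(A)\to1$ uniformly over the cells, which requires large cells. The next lemma needs only a one-sided polynomial comparison. Integrating relative deviation bounds over level sets is a device used for unbounded losses by Vapnik (1998) and Cortes et al. (2019).

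**LEMMA 4.** *Let $D(P\|Q)<\infty$, $r=dP/dQ$, $K\ge1$ and $0<\beta\le1$. Suppose that probability measures $\mu,\nu$ satisfy*

$$Q(B)\le K\nu(B)^\beta\quad\text{and}\quad\mu(B)\le2P(B)+K\nu(B)^\beta\qquad\text{for all }B\in\sigma(\pi).\tag{12}$$

*Then*

$$R^L_\pi(\mu,\nu)\le\rho(L)\equiv\frac4\beta\int\Big(\log r-\frac{\beta L}2\Big)^+dP+\frac{6K}\beta e^{-\beta L/2},$$

*and $\rho(L)\to0$ as $L\to\infty$. In particular, this holds for $(\mu,\nu)=(P,Q)$.*

*Proof:* If $\nu(A)=0$, then (12) and $P\ll Q$ give $\mu(A)=0$, so such cells can be ignored. For $t\ge0$, let $B_t$ be the union of the cells with $\mu(A)>e^t\nu(A)$. By (8),

$$R_\pi^L(\mu,\nu)\le\int_L^\infty\mu(B_t)\,dt.$$

Since $\nu(B_t)\le e^{-t}$, we have $Q(B_t)\le Ke^{-\beta t}$. Splitting $B_t$ according to the size of $r$,

$$P(B_t)\le P(\log r>\beta t/2)+e^{\beta t/2}Q(B_t)\le P(\log r>\beta t/2)+Ke^{-\beta t/2}.$$

Hence $\mu(B_t)\le2P(\log r>\beta t/2)+3Ke^{-\beta t/2}$, and integration gives the bound. Finally, $\rho(L)\to0$ by dominated convergence. □

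*Proof of Theorem 2:* We may assume $\beta\le1/2$. Fix a realization for which **a)**, **b)** and the conclusion of Lemma 2 for both samples hold, and let $n$ be large. By **a)**, $|\pi_n|\le n$, so (3) and **b)** give

$$\|Q_n-Q\|_{\pi_n}\le2\sqrt{\eta_n(|\pi_n|)}\to0,\qquad\|P_n^*-P\|_{\pi_n}\le2a_n+2\sqrt{\eta_n(|\pi_n|)}\to0.\tag{13}$$

Since $\hat D_n\ge D^L_{\pi_n}(P_n^*\|Q_n)$, Lemma 3 yields

$$\liminf_n\hat D_n\ge\sup_L\ \liminf_nD_{\pi_n}^L(P\|Q).\tag{14}$$

This proves the theorem when $D(P\|Q)=\infty$.

Now let $D(P\|Q)<\infty$. If $B$ is a union of exactly $j\ge1$ cells of $\pi_n$, then $Q_n(B)\ge jk_n/n\ge1/n$. By **c)** and $\log n\le\sqrt n$,

$$\eta_n(j)\le8C\,Q_n(B)^\beta+12n^{-1/2}\le(8C+12)Q_n(B)^\beta.$$

By (3) and $P_n^*\le P_n+Q_n$, the pair $(P_n^*,Q_n)$ satisfies (12) with $K=8C+14$. From (9) and Lemmas 3 and 4,

$$\limsup_n|\hat D_n-D_{\pi_n}(P\|Q)|\le2\rho(L)\quad\text{for every }L,$$

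so the estimation error tends to zero. As $D_{\pi_n}(P\|Q)\le D(P\|Q)$, it follows that $\limsup_n\hat D_n\le D(P\|Q)$. Together with (14), this proves consistency for sufficient schemes.

Conversely, if $\hat D_n\to D(P\|Q)$, then $D_{\pi_n}(P\|Q)\to D(P\|Q)$. Since $D_{\pi_n}^L(P\|Q)\ge D_{\pi_n}(P\|Q)-\rho(L)$, (10) follows. □

### 5.2. The Exact Trade-off between Complexity and Cell Mass

**THEOREM 3.** *Let $1\le k_n\le n$ be integers with $k_n=o(n)$, and let $c_n\to\infty$. Consider the schemes that satisfy* **a)** *and $\mathcal M(\mathcal A_n)+\log\Delta_n^*(\mathcal A_n)\le c_n$ for large $n$. If*

$$\liminf_{n\to\infty}\frac{\log(n/c_n)}{\log(n/k_n)}>0,\tag{15}$$

*the conclusions of Theorem 2 hold for all of them.*

*If (15) fails, there are distributions $P,Q$ with densities on $[0,1]$ and $D(P\|Q)\le1$, and a reference-driven scheme of this kind satisfying (11), for which $\limsup_n\hat D_n=\infty$ a.s.*

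*Proof:* Condition (15) says that $c_n/n\le(k_n/n)^\beta$ for some $\beta>0$ and all large $n$. By (2), this gives **b)** and **c)**. The second part is proved in Appendix B. □

**Remark 1.** Condition (15) holds for $k_n=1$ and $c_n=n^\tau$, for any $\tau\in(0,1)$. With Theorem 1 i), this recovers Theorem 4 of Silva and Narayanan (2010). Their lower bound on $a_n$ is removed, and their critical mass is reduced to a single point. The divergence may be infinite, and the partition may depend on both samples.

### 5.3. An Exact Criterion for a Given Reference Sample

Once we condition on the reference sample, a reference-driven scheme becomes a fixed sequence of partitions. In that setting consistency can be characterized completely.

**THEOREM 4.** *Fix $Q$, a sequence $y_1,y_2,\dots$ in $\mathcal X$ with empirical measures $Q_n$, and partitions $\pi_n$ with $Q_n(A)>0$ for all $A\in\pi_n$. Then $\hat D_n\to D(P\|Q)$ a.s. for every $P$ with $D(P\|Q)<\infty$ if and only if:*

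*i) $|\pi_n|=o(n)$;*

*ii) $\|Q_n-Q\|_{\pi_n}\to0$;*

*iii) there are $K,\beta>0$ such that $Q(B)\le KQ_n(B)^\beta$ for all $n$ and all $B\in\sigma(\pi_n)$;*

*iv) $\min_{B\in\sigma(\pi_n)}Q(S\triangle B)\to0$ for every $S\in\mathcal S$.*

*These conditions are necessary even for convergence in probability. (Proof in Appendix C.)*

Condition iii) has the form of the $A_\infty$ comparison of measures of Coifman and Fefferman (1974). Its necessity shows that the first inequality in (12) is inherent to the problem. Note that when a condition fails, the offending $P$ may depend on $y_1,y_2,\dots$.

## 6. Applications

From now on $\mathcal X=\mathbb R^d$ with its Borel sigma field. A *tree partition* is obtained from $\{\mathbb R^d\}$ by repeatedly splitting one cell by a closed halfspace, and its cells are called leaves. Let $\mathcal T$ be the collection of *axis-parallel* tree partitions, which use only halfspaces $\{x:x(i)\le\alpha\}$. The cell count of $\mathcal T$ is infinite, but its local complexity is small.

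**LEMMA 5.** *For $1\le j\le n$, $\ \Gamma_n(\mathcal T,j)\le25\,d\,j\log(en/j)$. (Proof in Appendix D.)*

**THEOREM 5.** *Let $P,Q$ be any probability measures on $\mathbb R^d$, and let $\pi_n\in\mathcal T$ be chosen from the two samples in any way. Suppose that, a.s., $|\pi_n|=o(n)$ and every leaf contains a reference point for all large $n$. Then the conclusions of Theorem 2 hold. In particular, (11) implies $\hat D_n\to D(P\|Q)$ a.s.*

*Proof:* Since $t\log(e/t)\le2\sqrt t$ on $(0,1]$, Lemma 5 gives $\Gamma_n(\mathcal T,j)/n\le50d\sqrt{j/n}$. Thus **a)**–**c)** hold with $\mathcal A_n=\mathcal T$, $k_n=1$ and $\beta=1/2$. The last claim uses Theorem 1 iii). □

## 7. Statistically Equivalent Partitions

Assume that the one-dimensional marginals of $Q$ have no atoms, so that ties have probability zero. For integers $1\le k_n\le n$, we consider the three reference-driven schemes treated by Silva and Narayanan (2010).

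- *Spacings* ($d=1$). The line is cut into $\lfloor n/k_n\rfloor$ intervals. Each holds $k_n$ reference points, and the last also takes the remainder.
- *Gessaman's partition.* With $T_n=\lfloor(n/k_n)^{1/d}\rfloor$, for $i=1,\dots,d$ in turn, every cell is cut along coordinate $i$ into $T_n$ parts whose numbers of points differ by at most one.
- *The median tree.* A cell of depth $h$ with $m$ points is cut along coordinate $1+(h\bmod d)$ at its $\lceil m/2\rceil$-th order statistic, provided both parts keep more than $k_n$ points.

All three partitions belong to $\mathcal T$ and have at least $k_n$ points per cell. A leaf of the median tree has at most $2k_n+1$ points, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. So in each case

$$3^{-d}\,n/k_n\le|\pi_n|\le n/k_n.\tag{16}$$

**THEOREM 6.** *For each of these schemes and each such $Q$, the following are equivalent:*

*i) $\hat D_n\to D(P\|Q)\in[0,\infty]$ a.s. for every probability measure $P$;*

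*ii) the same holds for every $P\ll Q$ with bounded $dP/dQ$;*

*iii) $k_n\to\infty$ and $k_n/n\to0$.*

*Proof:* Clearly i) implies ii). Assume ii), take $P=Q$, and condition on the reference sample. The argument of Appendix C.2, which uses only this $P$, gives $|\pi_n|=o(n)$. Hence $k_n\to\infty$ by (16). If $k_n\ge cn$ along a subsequence, with $c>0$, then $\hat D_n\le\log(1/c)$ along it. This contradicts ii) for $P=Q(\cdot\,|S)$ with $0<Q(S)<c$.

Now assume iii). By (16) and Theorem 5, it is enough to prove (11). We use the side-length method of Devroye et al. (1996, Chapter 20), applied to the empirical measure. Map each coordinate onto $(0,1)$ by a fixed increasing homeomorphism. Let $w_i(A)$ be the $i$-th side length of the image of a box $A$, let $w=\sum_iw_i\le d$, and put

$$W_n=\sum_{A\in\pi_n}Q_n(A)w(A).$$

For spacings, $W_n\le2k_n/n$. For the other two schemes, observe that cutting every cell into $T$ parts along coordinate $i$ leaves $\sum_Aw_i(A)$ unchanged and multiplies the other $d-1$ sums by $T$. Gessaman's partition therefore has $\sum_Aw(A)=dT_n^{d-1}$. It also has $Q_n(A)\le2T_n^{-d}$, so $W_n\le2d/T_n$.

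For fixed $h$, the median tree is complete to depth $dh$ when $n$ is large. The same computation at that depth gives the bound $2d\,2^{-h}$, and further splits cannot increase the sum. So $W_n\to0$ in all three cases.

By (13), $\sum_AQ(A)w(A)\le W_n+d\|Q_n-Q\|_{\pi_n}\to0$ a.s. For a compact set $E$ and $\epsilon>0$, there is $\delta>0$ such that every box that meets $E$ and has $w(A)<\delta$ has Euclidean diameter at most $\epsilon$. By Markov's inequality, the sum in (11) is then at most $Q(E^c)+o(1)$. Since $E$ is arbitrary, (11) follows. □

## 8. Tree-Structured Partition Schemes

### 8.1. Trees that Maximize the Empirical Divergence

Since the partition may depend on both samples, it may be chosen to maximize the estimate itself. No densities are needed, and atoms are allowed.

**THEOREM 7.** *Let $M_n$ be positive integers with $M_n\to\infty$ and $M_n=o(n)$. For all $P\ll Q$ on $\mathbb R^d$,*

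$$\max\Big\{D_\pi(P_n\|Q_n):\pi\in\mathcal T,\ |\pi|\le M_n,\ \min_{A\in\pi}Q_n(A)>0\Big\}\to D(P\|Q)\quad\text{a.s.}$$

*Proof:* Thresholds may be taken among the sample coordinates, so the maximum is over finitely many trees. Theorem 5, applied to a maximizer, shows that its upper limit is at most $D(P\|Q)$.

Let $\gamma<D(P\|Q)$. By Theorem 1 iii), applied to finer and finer grids on growing cubes, some $\pi\in\mathcal T$ has $D_\pi(P\|Q)>\gamma$. If a leaf of $\pi$ is $Q$-null, delete the split that created it, and apply the splits below its sibling to the parent cell. The remaining leaves change only by sets that are null for $Q$ and $P$. We may thus assume that every leaf has positive $Q$-mass. By the strong law of large numbers, $\pi$ eventually satisfies the constraints and has $D_\pi(P_n\|Q_n)>\gamma$. □

### 8.2. General Hyperplane Splits

For trees with arbitrary halfspaces, Silva and Narayanan (2010, Theorem 7) require $k_n\approx n^\alpha$ with $\alpha>2/3$. Any positive exponent is enough, and a positive exponent is needed.

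**THEOREM 8.** *Let $d\ge2$, and let $1\le k_n\le n$ be integers with $k_n=o(n)$. Consider the schemes of tree partitions that have at least $k_n$ reference points per leaf and satisfy (11). If*

$$\liminf_{n\to\infty}\frac{\log k_n}{\log n}>0,\tag{17}$$

*then $\hat D_n\to D(P\|Q)$ a.s. for all of them and for every $P$.*

*If (17) fails, there are distributions $P,Q$ with densities and $D(P\|Q)\le3$, and a reference-driven scheme of this kind, for which $\limsup_n\hat D_n=\infty$ a.s.*

*Proof:* Let $\mathcal A_n$ consist of the tree partitions with at most $M=\lfloor n/k_n\rfloor$ leaves. On $n$ points, a split is specified by a leaf and by one of at most $(n+1)^{d+1}$ traces of a halfspace. Hence $\Delta_n^*(\mathcal A_n)\le(n+1)^{(d+2)M}$. Under (17), the complexity is eventually at most $n^\tau$ for some $\tau<1$. Theorem 3, with one point per cell, and Theorem 1 iii) then apply. The second part is proved in Appendix E. □

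## 9. Final Remarks

These results settle the comparison with density estimation raised by Silva and Narayanan (2010). For statistically equivalent partitions, the conditions of Theorem 6 are those under which Lugosi and Nobel (1996) obtain $L_1$ consistency of the spacing estimate, so the divergence costs nothing more. On the other hand, hyperplane trees with $k_n$ of order $\log^2n$ have complexity $o(n)$, and Theorem 8 shows that they can fail even when their cells shrink. No vanishing smoothing weight $a_n$ prevents this failure.

We have considered equal sample sizes and have not studied rates of convergence. The bound of Lemma 4 is explicit in the tail of $\log(dP/dQ)$, and it may be a starting point for both questions.

## A. Proof of Theorem 1

The left side of (10) never exceeds the right. So it suffices, for each rational $\gamma<D(P\|Q)$, to find $L$ with $\liminf_nD^L_{\pi_n}(P\|Q)\ge\gamma$ a.s. Choose $\pi=\{A_1,\dots,A_m\}$ and $L$ such that $D_\pi^L(P\|Q)>\gamma$.

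Assume i). If $\delta$ is small, continuity of $F_L$ gives $\sum_iF_L(P(A_{n,i}),Q(A_{n,i}))>\gamma$ for large $n$. By subadditivity, this sum is at most $D^L_{\pi_n}(P\|Q)$.

Assume ii). Choose $B_{n,i}\in\sigma(\pi_n)$ with $Q(A_i\triangle B_{n,i})\to0$. The same limit holds for $P$, since $P\ll Q$. Put $A_{n,i}=B_{n,i}\setminus\bigcup_{l<i}B_{n,l}$ for $i<m$, and let $A_{n,m}$ be the rest of $\mathcal X$. Then $A_i\triangle A_{n,i}\subset\bigcup_l(A_l\triangle B_{n,l})$, so i) holds.

Assume iii). By (7), there is a simple function $g\le L$ with

$$J(g)\equiv\int(1+g)\,dP-\int e^g\,dQ>\gamma.$$

Bounded Lipschitz functions are dense in $L_1(P+Q)$. Approximating $g$ and truncating to $[\min g,\max g]$, we may assume that $g\le L$ is bounded and Lipschitz, with constant $\Lambda$. Take $s=\sup_Ag$ in (7) on each cell $A$. Then, for every $\epsilon>0$,

$$D^L_{\pi_n}(P\|Q)\ge J(g)-e^L\Big(\Lambda\epsilon+\sum_{A\in\pi_n:\ \mathrm{diam}(A)>\epsilon}Q(A)\Big).$$

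Let $n\to\infty$, and then let $\epsilon\to0$ along a sequence. □

## B. Proof of the Second Part of Theorem 3

### B.1. The Distributions

Let $\ell_n=\log(n/k_n)\to\infty$ and $b_n=(k_n/n)^{1/4}$. Since (15) fails, there are $n_1<n_2<\cdots$ such that

$$\ell_{n_i}\ge8^i\quad\text{and}\quad c_{n_i}\ge n_i\sqrt{q_i},\qquad\text{where }q_i=\exp(-4^{-i}\ell_{n_i}).$$

Note that $b_{n_i}\le q_i\le e^{-2^i}$. Put $p_i=2^i/\ell_{n_i}$, so that $1/\log n_i\le p_i\le4^{-i}$. Let $Q$ be uniform on $[0,1]$, and define $P$ by (5) with $E_i=[0,q_i]$. Then $D(P\|Q)\le\sum_i2^{-i}=1$.

### B.2. The Scheme

Choose positive integers $N_n\to\infty$ with $N_n\le\min(c_n/4,1/b_n)$ for large $n$, and with $N_{n_i}\le1/(2q_i)$. If $n\notin\{n_i\}$, use the grid of $N_n$ equal intervals.

If $n=n_i$, let $B_i$ be $E_i$ with all its reference points removed except the $k_n$ smallest. Use the same grid, with its first interval divided into $B_i$ and the rest.

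We use the trivial partition instead if there is a tie, if some cell has fewer than $k_n$ points, or if $n=n_i$ and $E_i$ contains more than $2nq_i$ points. Let $\mathcal A_n$ be the range of this rule.

Condition **a)** holds by construction, and $\mathcal M(\mathcal A_n)\le N_n+1$. If $n\notin\{n_i\}$, then $\Delta_n^*(\mathcal A_n)\le2$. If $n=n_i$, the partition induced on $n$ given points by a nontrivial member of $\mathcal A_n$ is determined by which of them were removed. At most $2nq_i$ are removed, so

$$\log\Delta_n^*(\mathcal A_n)\le\log2+2nq_i\log\frac e{2q_i}=o(n\sqrt{q_i})=o(c_n).$$

The complexity is therefore at most $c_n$ for large $n$.

### B.3. Final Argument

By the Dvoretzky-Kiefer-Wolfowitz inequality and the Borel-Cantelli lemma, a.s. for large $n$, both empirical measures are within $n^{-1/3}$ of their laws on all intervals. The grid intervals have length at least $b_n$. When $n=n_i$, so do $E_i$ and its complement in the first grid interval. Both $n^{-1/3}$ and $k_n/n$ are $o(b_n)$. Hence the trivial partition is a.s. used only finitely often, and (11) holds.

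For large $i$ and $n=n_i$, we have $Q_n(B_i)=k_n/n$. The two samples are a.s. disjoint, so

$$P_n^*(B_i)\ge(1-a_n)P_n(E_i)\ge(1-a_n)(p_i-n^{-1/3})\ge p_i/2.$$

By (4), $\hat D_{n_i}\ge2^{i-1}-\log2\to\infty$. □

## C. Proof of Theorem 4

### C.1. Sufficiency

Take $\mathcal A_n=\{\pi_n\}$. Since $|\pi_n|\le n$, the class $\mathcal U_j(\mathcal A_n)$ has at most $(en/j)^j$ members for $1\le j\le n$. Thus $\Gamma_n(\mathcal A_n,j)\le2\sqrt{jn}$ and $\eta_n(j)\le28\sqrt{j/n}$.

Apply Lemma 2 to the $X_i$. By i), $\|P_n^*-P\|_{\pi_n}\to0$ a.s. A union $B$ of $j$ cells has $Q_n(B)\ge j/n$, so a.s., for large $n$,

$$P_n^*(B)\le2P(B)+29\,Q_n(B)^{1/2}\quad\text{for all }B\in\sigma(\pi_n).$$

With iii), this gives (12) after enlarging $K$ and decreasing $\beta$. From (9) and Lemmas 3 and 4, conditions i)–iii) therefore imply

$$\hat D_n-D_{\pi_n}(P\|Q)\to0\quad\text{a.s., whenever }D(P\|Q)<\infty.\tag{18}$$

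By iv) and Theorem 1 ii), $D_{\pi_n}(P\|Q)\to D(P\|Q)$.

### C.2. Necessity of i) and ii)

From here on we assume only convergence in probability. Take $P=Q$. Pinsker's inequality gives $(1-a_n)^2\|P_n-Q_n\|_{\pi_n}^2\le2\hat D_n$. As the norm is bounded, $\mathbb E\|P_n-Q_n\|_{\pi_n}\to0$. Since $\mathbb EP_n=Q$, Jensen's inequality yields ii).

Suppose that $M=|\pi_n|\ge cn$ along a subsequence, with $c>0$. At least $M/2$ cells have $Q(A)\le2/M$. For large $n$, each of them contains no $X_i$ with probability at least $(1-2/(cn))^n$, and it then contributes at least $1/n$ to $\|P_n-Q_n\|_{\pi_n}$. Along the subsequence, the lower limit of the expectation is thus at least $(c/2)e^{-2/c}>0$. This contradiction proves i).

### C.3. Necessity of iii)

We use a gliding hump argument. If iii) fails, then for every $i\ge1$ there are $n_i$ and $B_i\in\sigma(\pi_{n_i})$ with $Q(B_i)>e\,Q_{n_i}(B_i)^{4^{-i}}$. Writing $\ell_i=\log(1/Q_{n_i}(B_i))$, we have

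$$4^i\log\frac e{Q(B_i)}<\ell_i\le\log n_i,$$

so $n_i\to\infty$. Put $p_i=2^i/\ell_i<2^{-i}$, and define $P$ by (5) with $E_i=B_i$. Then $D(P\|Q)\le1$.

Since $P(B_i)\ge p_i\ge1/\log n_i$, Chebyshev's inequality shows that $P_{n_i}^*(B_i)\ge p_i/2$ with probability tending to one. On that event, (4) gives $\hat D_{n_i}\ge2^{i-1}-\log2$. This contradicts consistency.

### C.4. Necessity of iv)

Now (18) is available, so $D_{\pi_n}(P\|Q)\to D(P\|Q)$ whenever the limit is finite. We may assume $Q(S)>0$. Take $P=Q(\cdot\,|S)$, and put $g_A=Q(S|A)$ for the cells with $Q(A)>0$. Then

$$\begin{aligned}Q(S)\big(D(P\|Q)-D_{\pi_n}(P\|Q)\big)&=\sum_AQ(A)\,g_A\log\frac1{g_A}\ \ge\ \sum_AQ(A)\,g_A(1-g_A)\\&\ge\frac12\sum_AQ(A)\min(g_A,1-g_A)=\frac12\min_{B\in\sigma(\pi_n)}Q(S\triangle B).\end{aligned}$$

This proves iv). □

## D. Proof of Lemma 5

We use the classical one-third, two-thirds separator of a binary tree (Lewis et al., 1965). A similar balancing by boxes appears in Arya et al. (1998).

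Let $N(m,j)$ be the largest number of traces, on an $m$-point set $F$, of unions of exactly $j$ leaves of a member of $\mathcal T$. The cell of every node of such a tree is a box, and boxes have at most $(m+1)^{2d}$ traces on $F$. In particular, $N(m,1)\le(m+1)^{2d}$.

Given $j\ge2$ marked leaves, descend from the root, always to a child with the most marked leaves. Stop at the first node with at most $2j/3$ of them. Its box $R$ contains $j_1\in(j/3,2j/3]$ marked leaves and is disjoint from the other $j_2=j-j_1$. The trace of the union is determined by $j_1$, the set $F\cap R$, the trace of the first group on $F\cap R$, and the trace of the second group on $F\setminus R$. Hence

$$N(m,j)\le(m+j)^{2d+1}\max N(m_1,j_1)N(m_2,j_2),$$

where the maximum is over $m_1+m_2=m$ and $j_1+j_2=j$ with $1\le j_1,j_2\le2j/3$.

Iterate this inequality along maximizers, starting from $(n,j)$. We obtain a binary recursion tree with additive labels $(m_v,j_v)$ such that

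$$\log N(n,j)\le(2d+1)\sum_v\log(m_v+j_v).$$

For $h\ge0$, let $V_h$ be the set of nodes with $(3/2)^h\le j_v<(3/2)^{h+1}$. No node of $V_h$ descends from another. Therefore $|V_h|\le x_h\equiv j(2/3)^h$, and $\sum_{v\in V_h}(m_v+j_v)\le n+j\le2n$. The logarithm is concave and $x\log(2en/x)$ increases on $(0,2n]$, so

$$\sum_{v\in V_h}\log(m_v+j_v)\le x_h\log\frac{2en}{x_h}.$$

The sum of these bounds over $h$ is $j\,[3\log(2en/j)+6\log(3/2)]$, which is at most $8j\log(en/j)$. The last expression increases in $j$ on $[1,n]$. Allowing unions of fewer than $j$ leaves therefore adds at most $\log(j+1)\le j$. Finally, $8(2d+1)+1\le25d$. □

## E. Proof of the Second Part of Theorem 8

We take $d=2$, with coordinates $(u,v)$. For $d>2$, multiply the measures by the uniform law on $[0,1]^{d-2}$, extend the cuts below as cylinders, and use the $d$-dimensional median tree.

Since (17) fails, there are $n_1<n_2<\cdots$ such that, with $t_i=n_i^{4^{-i}}$,

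$$k_{n_i}\le t_i,\qquad\log n_i\ge8^i,\qquad t_i\ge(\log n_i)^2.$$

In particular, $t_i\ge64^i$. Put $q_i=t_i^{-3}$, $p_i=2^i/\log n_i\le4^{-i}$, and $N_i=\lceil n_i/t_i^2\rceil\ge\sqrt{n_i}$. We omit the index $i$ when it is clear.

### E.1. The Distributions

For $s=0,\dots,N$, let

$$h_s(u)=\frac{(2s-1)u}N-\frac{s(s-1)}{N^2}.$$

This is the line that meets the parabola $v=u^2$ at $u=(s-1)/N$ and $u=s/N$. For $1\le s\le N$, define the halfplane $H_s=\{v<h_s(u)\}$ and the *cap* $C_s=H_s\cap\{v\ge u^2\}$. The caps are disjoint subsets of $[0,1]^2$ of equal area, and $H_s$ meets no cap other than $C_s$. Let $E$ be their union and $U$ the uniform law on $E$. Let $V$ be the uniform law on $[2,3]\times[-1,7]$.

For $u\in[2,3]$ we have $h_0(u)\ge-1$, $h_N(u)\le6$ and $h_s(u)-h_{s-1}(u)\ge2/N$. So the strip

$$G_s=\{2\le u\le3,\ h_{s-1}(u)\le v<h_s(u)\}$$

lies in $H_s$, misses $H_1,\dots,H_{s-1}$, and has $V(G_s)\ge1/(4N)$. The square $G_{N+1}=[2,3]\times[6,7]$ misses every $H_s$ and satisfies the same bound.

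Translate the $i$-th configuration by $(4i,0)$, keeping the notation. It then lies in the slab $Z_i=\{4i-\frac12<u\le4i+\frac72\}$. Let

$$Q=\sum_{i\ge1}\big[(2^{-i}-q_i)V_i+q_iU_i\big].$$

Then $Q(E_i)=q_i$ and $Q(\cdot\,|E_i)=U_i$. Define $P$ by (5). Both measures have densities, and $D(P\|Q)\le\sum_i3\cdot2^{-i}=3$.

### E.2. The Scheme

For $n\notin\{n_i\}$, use the median tree with parameter $k_n'=\max(k_n,\lceil\sqrt n\rceil)$.

For $n=n_i$, first isolate $Z_i$ by two vertical cuts. The right halfplane is a leaf. The left halfplane is divided by the median tree of its own reference points, with parameter $k_n'$.

Inside $Z_i$, put $N^0=\lceil N/\sqrt n\rceil$ and go through $s=N^0+1,\dots,N$ in order. Whenever $C_s$ contains a reference point, cut $H_s$ off the remaining cell, and make the piece removed a leaf. Finally cut off $\{u>4i+\frac32\}$, and call the remaining leaf $B_i$. Every piece cut off inside $Z_i$ contains one of the sets $G_s$. Up to a $Q$-null set, $B_i$ is the union of the uncut caps.

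If any leaf has fewer than $k_n$ reference points, use the trivial partition instead.

### E.3. Final Argument

Let $n=n_i$ with $i\ge2$, so that $n\ge t^{16}$, and put $E^0=\bigcup_{s\le N^0}C_s$. Then

$$nQ(G_s)\ge\frac{n\,2^{-i-1}}{4N}\ge2^{-i-4}t^2\ge2t,\qquad2t\le q\sqrt n\le nQ(E^0)\le2q\sqrt n.$$

The set $E$ and the two outer halfplanes also have expected counts at least $2t$. By Chernoff's bound, the counts of these $N+5$ sets all lie within a factor $2$ of their means, except with probability at most $2(N+5)e^{-t/4}$. This is summable over $i$, because $t\ge(\log n)^2$.

Hence, a.s. for large $i$, every leaf has at least $k_n$ points and the trivial partition is not used. Moreover,

$$Q_n(B_i)=Q_n(E^0)\le4q/\sqrt n\le n^{-1/2}.$$

At most $2nq\le2N/t$ caps are cut, so $P(B_i)\ge p_iU_i(B_i)\ge p_i/2$. Since $p_i\ge1/\log n_i$, Hoeffding's inequality, applied conditionally on the reference sample, and the Borel-Cantelli lemma give $P_n^*(B_i)\ge p_i/4$ for large $i$, a.s. By (4),

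$$\hat D_{n_i}\ge\frac{p_i}8\log n_i-\log2=2^{i-3}-\log2\to\infty.$$

It remains to check (11). For $n\notin\{n_i\}$, it was shown in the proof of Theorem 6. For $n=n_i$, the partition refines the axis-parallel partition formed by the median-tree leaves and the halfplane $\{u>4i-\frac12\}$. This coarser partition has at most $\sqrt n+1$ cells, so (13) applies to it. The left halfplane eventually holds at least $n/4$ points, and $k_n'=o(n)$. So for fixed $h$ and large $i$, the computation in the proof of Theorem 6 gives

$$W_n\le2d\,2^{-h}+d\,Q_n\big(u>4i-\tfrac12\big).$$

The last term tends to zero a.s. by the Glivenko-Cantelli theorem. Thus $W_n\to0$, and (11) follows as before. □
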